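\documentclass[11pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{s}}
\newcommand{\os}{\overline{s}}

\title{The closure of finite horizon impulse control problems with costs bounded below: the non-degenerate case}
\author{Claude}
\date{Autonomous unpublished manuscript}

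\begin{document}
\maketitle

\begin{abstract}
We consider finite horizon impulse control of a uniformly elliptic diffusion, with impulses in a compact set $U$ and bounded uniformly continuous costs $c(t,x,\xi)\ge k>0$. We study the limits of these problems when the cost varies with no common modulus of continuity. Every sequence of costs has a subsequence along which the value functions converge in $L^1_{loc}$, for all bounded uniformly continuous rewards at once, to the least supersolution of a relaxed Hamilton--Jacobi--Bellman equation. In this equation the occasions to intervene are released by an additive functional of the diffusion, and each occasion is a limit of finite decision trees. Conversely, if $U$ is the closure of its interior, every equation of this form is such a limit. If moreover $0$ is interior to $U$ and $k$ may tend to zero, the limits include problems with controlled drift and added volatility.
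\end{abstract}

\section{Introduction}

In an impulse control problem a diffusion is displaced at a sequence of stopping times, and every displacement, however small, costs at least a fixed amount. This is the standard model for inventories, cash balances, harvesting and trading with fixed fees; see \cite{BL,OS}.

The value function has been studied by variational methods \cite{BL}, through superharmonic functions \cite{Ch}, and through viscosity solutions \cite{TY,Se}. In finite horizon these approaches lead to the Hamilton--Jacobi--Bellman (HJB) equation
\begin{equation}\label{qvi}
\min\{-\partial_tV-\cL V-f,\;V-\cM V\}=0,\qquad V(T,\cdot)=g,
\end{equation}
where
\[
\cL V=\langle b,\nabla V\rangle+\tfrac12\mathrm{tr}[\sigma\sigma^*\nabla^2V],\qquad
\cM V(t,x)=\sup_{\xi\in U}[V(t,x+\xi)-c(t,x,\xi)].
\]
El Asri and Mazid \cite{EM} characterize the value function as the unique bounded viscosity solution of \eqref{qvi}. Their cost is uniformly continuous, subadditive, compatible with $g$ and bounded below by some $k>0$. Apart from this it depends arbitrarily on time and on the state.

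Our aim is to find everything that such an arbitrary dependence can produce. We keep the bound $c\ge k$, impose no common modulus of continuity, and ask for all limits of the value functions. The limits are in general not described by \eqref{qvi}. They are the least supersolutions of relaxed equations, formally
\begin{equation}\label{formal}
-\partial_tV-\cL V-f\ \ge\ H\big(t,x,V(t,x+\cdot)-V(t,x)\big)\,\mu,\qquad V(T,\cdot)=g.
\end{equation}
The measure $\mu$ may be singular in time and in space, and it governs the arrival of occasions to intervene. The Hamiltonian $H$ is built from \emph{decision trees}: finite games made of coin tosses and of offers to move, which the controller may accept or refuse.

For a uniformly elliptic diffusion we prove the following (Theorem \ref{main}).
\begin{itemize}
\item Every sequence of costs $c_j\ge k$ has a subsequence whose value functions converge to the least supersolution of such an equation. The pair $(\mu,H)$ does not depend on the rewards $f,g$.
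\item If $U$ is the closure of its interior, every such equation is obtained from a sequence of costs $c_j\ge k$.
\end{itemize}
Models with Poisson intervention times \cite{Wa} or random fixed costs \cite{CE}, and the penalized equations of \cite{KMPZ,RZ}, were introduced as alternatives or approximations to \eqref{qvi}. By the second statement, equations of these types are themselves limits of \eqref{qvi}. The first statement says how far the list can be extended.

The closest earlier works concern elliptic problems with a given obstacle. Cioranescu and Murat \cite{CM} showed that small holes create a new term of order zero. De Giorgi, Dal Maso and Longo \cite{DDL} and Attouch and Picard \cite{AP} found the general form of limits of obstacle problems. Dal Maso and Mosco \cite{DMM} determined the closure of the Dirichlet problems, and \cite{BDM} gives its interpretation by stopping times. We take the form of our question from these papers. We know of no such result for the implicit obstacle $\cM V$, which raises three difficulties. First, the supremum in $\cM$ sees peaks of the value functions that disappear in the limit. The controller can land on a peak and move again almost at once, and the limit must record these chains of moves. Second, $H$ is a function of a whole profile, and convexity and monotonicity do not characterize the possible limits (Remark \ref{examples}). Third, in the converse, the controller must be prevented from combining the offers in unintended ways.

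To obtain the limit we group the impulses into short bursts, by averaging over many time scales. We then identify $H$ from joint estimates on finitely many optimal stopping problems. For the converse we discretize the relaxed equation in time, and store the current node of a tree in the fine digits of the state. We also use Revuz's description of additive functionals by measures \cite{Re}, Laetsch's convexity argument for uniqueness \cite{La}, and Yosida approximation.

The plan is the following. Section 2 contains the assumptions and the main theorem. Section 3 deals with the control problem and with decision trees, and Section 4 with the relaxed HJB equation. Section 5 identifies the limits. Section 6 proves the converse, and shows that controlled drift and volatility appear when $k\to0$.

\section{Assumptions and formulation of the problem}

We fix $T>0$, $k>0$, $n\ge1$ and a nonempty compact set $U\subset\R^n$. We write $Q=[0,T]\times\R^n$ and $C_b=C_b(\R^n)$, and $\|\cdot\|$ is the supremum norm. For a function $\phi$ on $Q$ and $z=(t,x)$ we put
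\[
\phi^z=\phi(t,x+\cdot),\qquad \phi[z]=\phi^z-\phi(z).
\]

\noindent\textbf{[H1]} The functions $b:Q\to\R^n$ and $\sigma:Q\to\R^{n\times n}$ are bounded, uniformly Lipschitz in $x$ and uniformly H\"older in $t$. The matrix $\sigma\sigma^*$ is uniformly positive definite.

\noindent\textbf{[H2]} A \emph{datum} is a pair of bounded uniformly continuous functions $f:Q\to\R$, $g:\R^n\to\R$.

\noindent\textbf{[H3]} A \emph{cost} is a bounded uniformly continuous function $c:Q\times U\to[k,\infty)$.

\noindent\textbf{[H4]} $U$ is the closure of its interior.

\begin{remark}
[H1]--[H3] are always in force, and [H4] is used only in Section 6. Compared with \cite{EM}, we add non-degeneracy, H\"older continuity in time and boundedness of each cost. We drop subadditivity and compatibility with $g$, and the costs built in Section 6 need not be subadditive. Some noise is needed for compactness: when $b=\sigma=0$, oscillations of $c$ in $x$ pass to the value function.
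\end{remark}

The value function with cost $c$, defined in Section 3.1, is denoted by $V_c$. We now introduce the objects that describe its limits.

\begin{definition}
A \emph{decision tree} is a finite binary tree whose internal nodes are \emph{tosses} or \emph{offers}. At a toss a fair coin selects the branch. At an offer $(\xi,\kappa)\in U\times[k,\infty)$ the player accepts or refuses, and this decision selects the branch. Let $(\xi_i,\kappa_i)_{i\le N}$ be the accepted offers and $S_i=\xi_1+\dots+\xi_i$. The \emph{gain} of the tree is
\[
\gamma(\varphi)=\max\ \E\Big[\varphi(S_N)\ind_{N\ge1}-\sum_{i\le N}\kappa_i\Big],\qquad\varphi\in C_b,
\]
the maximum being over the strategies of the player. We denote by $\G$ the closure of the set of gains for pointwise convergence on $C_b$.
\end{definition}

The set $\G$ is compact and metrizable (Lemma \ref{trees}).

Under $\PP$, let $X$ be the uncontrolled diffusion with a standard Gaussian initial value, and put $Z_t=(t,X_t)$. Let $(\F_t)$ be the completed filtration of $X_0$ and the driving Brownian motion. All its martingales are continuous and all its stopping times are predictable. We write $\E_z$ when the diffusion starts from $z$. By \cite{Ar} it has a continuous transition density with
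\begin{equation}\label{gauss}
C^{-1}(s-t)^{-n/2}e^{-C|x-y|^2/(s-t)}\le p(t,x;s,y)\le C(s-t)^{-n/2}e^{-|x-y|^2/(C(s-t))}.
\end{equation}
So the density $q(t,\cdot)$ of $X_t$ under $\PP$ is positive, bounded and continuous. Given a datum, set
\[
P_hw(z)=\E_z\Big[\int_t^{(t+h)\wedge T}f(Z_s)\,ds+w(Z_{(t+h)\wedge T})\Big],\qquad
\Pi_\eta w=\frac1\eta\int_0^\eta P_hw\,dh .
\]
These operators are always computed with the reward $f$ of the datum to which $w$ belongs.

Let $\cS(f,g)$ be the set of bounded lower semicontinuous (l.s.c.) functions $W$ on $Q$ such that $W(T,\cdot)=g$ and $W\ge P_hW$ for all $h>0$. For such $W$ the functions $\Pi_\eta W$ are continuous and increase to $W$ as $\eta\downarrow0$. Hence an inequality between two elements of $\cS(f,g)$ that holds a.e.\ holds everywhere. The process $W(Z_t)+\int_0^tf(Z_s)ds$ is an increasing limit of continuous supermartingales, so it is c\`adl\`ag \cite[Chapter VI]{DM}. Its Doob--Meyer decomposition is
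\[
W(Z_t)+\int_0^tf(Z_s)\,ds=\text{martingale}-K^W_t,\qquad K_0^W=0 .
\]

\begin{definition}
A \emph{clock} is a process $A=K^\Theta$ with $\Theta\in\cS(0,0)$. The pair $(A,H)$ is \emph{admissible} if $H:Q\times C_b\to[0,\infty]$ is a nondecreasing pointwise limit
\[
H(z,\varphi)=\lim_{l\to\infty}\lambda_l(z)\,\gamma_l(z,\varphi),
\]
where each $\lambda_l:Q\to[0,\infty)$ is bounded and Borel, each $\gamma_l:Q\to\G$ is Borel, and a.s.\ $\lambda_l(Z_s)\Delta A_s\le1$ for all $s$.
\end{definition}

One should think that the tree $\gamma_l(Z_s)$ is proposed with probability $\lambda_l(Z_s)\,dA_s$. The measure in \eqref{formal} is $\mu=-(\partial_t+\cL)\Theta$. The terms ``$A$-a.e.'' and ``$A$-measure'' refer to the finite measure $\PP(d\omega)\,dA_s(\omega)$ on $\Omega\times(0,T]$.

For bounded l.s.c.\ $\varphi$ we define $H(z,\varphi)$ as the supremum of $H(z,\varphi')$ over $\varphi'\in C_b$, $\varphi'\le\varphi$. By Dini's theorem and Lemma \ref{trees}(a), it can be computed along any sequence of $C_b$ increasing to $\varphi$.

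\begin{definition}
A \emph{supersolution} for $(A,H)$ and the datum $(f,g)$ is a function $W\in\cS(f,g)$ such that a.s.
\begin{equation}\label{relaxed}
dK^W_s\ \ge\ H(Z_s,W[Z_s])\,dA_s\qquad\text{on }(0,T].
\end{equation}
\end{definition}

\begin{theorem}\label{main}
Assume {\rm[H1]--[H3]}.
\begin{itemize}
\item[(i)] For every admissible pair and every datum there is a least supersolution $V_{A,H}$.
\item[(ii)] For every sequence of costs there are a subsequence $(c_j)$ and an admissible pair $(A,H)$ such that $V_{c_j}\to V_{A,H}$ in $L^1_{loc}(Q)$ for every datum.
\item[(iii)] Assume also {\rm[H4]}. For every admissible pair $(A,H)$ there are Lipschitz costs $c_j$ such that $V_{c_j}\to V_{A,H}$ in $L^1_{loc}(Q)$ for every datum.
\end{itemize}
\end{theorem}

\begin{remark}\label{examples}
Take $A_t=t$. The \emph{menu} $\gamma(z,\varphi)=(\sup_\xi[\varphi(\xi)-c(z,\xi)])^+$ belongs to $\G$. The choice $H=\lambda\gamma$ gives the term $\lambda(\cM V-V)^+$, and $\lambda\uparrow\infty$ gives back the constraint $V\ge\cM V$. Averages of menus give random costs and random targets.

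Not every element of $\G$ is an average of menus. Such averages satisfy $\gamma(\varphi\vee\varphi')+\gamma(\varphi\wedge\varphi')\le\gamma(\varphi)+\gamma(\varphi')$. For $\xi\in U\setminus\{0\}$, the gain
\[
\big(\varphi(\xi)-k+\tfrac12(\varphi(2\xi)-\varphi(\xi)-k)^+\big)^+
\]
violates this inequality near $\varphi(\xi)=0$, $\varphi(2\xi)=3k$.

Not every convex nondecreasing functional vanishing for $\varphi\le k$ is admissible. For a constant profile the player accepts at most one offer. Hence $H(2k)\le H(\varphi)+H(\varphi')$ whenever $\varphi\vee\varphi'\ge2k$. This excludes the compulsory lottery $(\frac12\varphi(\xi)+\frac12\varphi(\xi')-k)^+$, $\xi\ne\xi'$.
\end{remark}

\section{The impulse control problem}

\subsection{Setting of the problem}

A control from $z=(t,x)$ is a sequence $u=(\tau_i,\xi_i)$. The $\tau_i$ are nondecreasing stopping times with values in $[t,T)\cup\{\infty\}$, and the number $N$ of finite ones is a.s.\ finite. Each $\xi_i$ is $U$-valued and $\F_{\tau_i}$-measurable. With $\beta$ the Brownian motion, the state and the payoff are
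\begin{gather*}
X^u_s=x+\int_t^sb(r,X^u_r)\,dr+\int_t^s\sigma(r,X^u_r)\,d\beta_r+\sum_{\tau_i\le s}\xi_i,\\
J_c(z,u)=\E\Big[\int_t^Tf(s,X^u_s)\,ds-\sum_{i\le N}c^i+g(X^u_T)\Big].
\end{gather*}
Here $c^i$ is $c$ evaluated at $\tau_i$, at the state just before the $i$th impulse, and at $\xi_i$. We set $V_c=\sup_uJ_c(\cdot,u)$. Under the compatibility condition of \cite{EM} impulses at $T$ are useless, and $V_c$ is the value function of that paper.

We recall some standard facts. One has $|V_c|\le M_0:=\|g\|+T\|f\|$. Controls with bounded $N$ suffice, and their payoff is continuous in the initial point and in the dates. So $V_c$ is l.s.c.\ \cite[Section 3.2]{EM}. For every control $u$ and every stopping time $\theta\in[t,T]$,
\begin{equation}\label{dpp}
J_c(z,u)\le\E\Big[\int_t^\theta f(s,X_s^u)\,ds-\sum_{\tau_i\le\theta}c^i+V_c(\theta,X^u_\theta)\Big]\le V_c(z).
\end{equation}
The first inequality comes from conditioning, and the second from the covering argument of \cite{BT}, since $V_c$ is l.s.c. In particular $V_c\in\cS(f,g)$.

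If $J_c(z,u)\ge V_c(z)-1$, then $\E N\le(2M_0+1)/k$, and so $\E\sup_s|X^u_s-x|\le C$. Suppose that two data are bounded by $M$ and differ by at most $\eps$ for $|x|\le2R$. It follows that their value functions $V,V'$ satisfy
\begin{equation}\label{stab}
|V-V'|\le(1+T)\eps+C_M/R\qquad\text{for }|x|\le R,
\end{equation}
with $C_M$ independent of $c$. We fix a countable set $\mathcal D$ of data that is uniformly dense among the compactly supported ones. For families satisfying \eqref{stab}, convergence for the data in $\mathcal D$ implies convergence for all data.

\subsection{Decision trees}

\begin{lemma}\label{trees}
\begin{itemize}
\item[(a)] $\G$ is convex, compact and metrizable, and contains $0$. Its elements are convex, nondecreasing and $1$-Lipschitz for $\|\cdot\|$, with $0\le\gamma(\varphi)\le\sup(\varphi-k)^+$. They are equicontinuous for bounded locally uniform convergence.
\item[(b)] Given $M,\eps>0$ there is $R$ with the following property. If $\|\varphi\|,\|\varphi'\|\le M$ and $\varphi\le\varphi'$ on $\{|\xi|\le R\}$, then $\gamma(\varphi)\le\gamma(\varphi'+\eps)$ for all $\gamma\in\G$.
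\item[(c)] For $\lambda\ge0$, $\gamma\in\G$ and $l\ge1$, let $\mathcal R_l(\varphi)$ be the unique root $r\ge0$ of $lr=\lambda\gamma(\varphi-r)$. Then $\mathcal R_l\in\G$ depends continuously on $(\lambda,\gamma)$, and $l\mathcal R_l\le(l+1)\mathcal R_{l+1}\le\lambda\gamma$.
\item[(d)] To $\gamma\in\G$ and $\chi\in C_b$, $\chi\ge0$, one can associate measurably $\gamma^\chi\in\G$ with $\gamma^\chi(\varphi)\le\gamma(\varphi-\chi)$. For each $\gamma$ and $\varphi$ there is a finite measure $\pi$ on $\R^n$ such that $\gamma^\chi(\varphi)\ge\gamma(\varphi)-\int\chi\,d\pi$ for all $\chi$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $r_U>0$ bound $|\xi|$ on $U$, so that $|S_i|\le ir_U$. An optimal strategy for $\varphi$ has $\E N\le\|\varphi\|/k$. After any acceptance, the conditional expectation of the number of further ones is at most $2\|\varphi\|/k$. Thus
\begin{equation}\label{tight}
\PP(N\ge L)+\E(N-L)^+\le C/L,
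\end{equation}
where $C$ depends only on $\|\varphi\|/k$.

(a) Equicontinuity follows from \eqref{tight}. Hence the topology of $\G$ is determined by countably many $\varphi$, and $\G$ is compact and metrizable. An initial toss gives the midpoint of two gains, so $\G$ is convex. The other properties hold for gains and pass to the limit.

(b) Put $\alpha=2Mr_U/(kR)$ and $\varphi''=(\varphi-\varphi')^+/\alpha$. Then $\varphi''(\xi)\le k|\xi|/r_U$, so $\gamma(\varphi'')=0$. By convexity, $\gamma(\varphi)\le\gamma(\varphi'/(1-\alpha))\le\gamma(\varphi'+\eps)$ for large $R$.

(c) If $\gamma'\in\G$, then $\varphi\mapsto\gamma'(\varphi)+\gamma(\varphi-\gamma'(\varphi))$ is in $\G$. For gains, one grafts the tree of $\gamma'$ on those leaves of the tree of $\gamma$ that are reached with $N=0$. Now $\mathcal R_l(\varphi)$ is the fixed point of the contraction $r\mapsto\frac{\lambda}{\lambda+l}(r+\gamma(\varphi-r))$, whose iterates from $0$ lie in $\G$. This gives $\mathcal R_l\in\G$ and the continuity. Since $\mathcal R_l$ decreases in $l$, the quantity $l\mathcal R_l(\varphi)=\lambda\gamma(\varphi-\mathcal R_l(\varphi))$ increases.

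(d) For a tree, define $\gamma^\chi$ by adding $\chi(S_i)$ to the price of the $i$th accepted offer. The last of these tolls is $\chi(S_N)$, which gives the upper bound. The optimal strategy for $\gamma(\varphi)$ gives the lower bound, with $\pi=\E\sum_{i\le N}\delta_{S_i}$. By \eqref{tight} these measures are bounded and tight, and the functions $(\varphi,\chi)\mapsto\gamma^\chi(\varphi)$ are equicontinuous as in (a). So their closure is a compact metrizable set on which both bounds hold. Setting $\chi=0$ maps it continuously onto $\G$, and we take a Borel section of this map.
\end{proof}

Being compact and convex, $\G$ is stable under expectations and conditional expectations.

\subsection{When the controller can intervene during one short period}

Call a control an \emph{$h$-burst} if all its impulses occur in $[\tau_1,\tau_1+h)$. For $t<T$ and $\varphi\in C_b$ let
\[
\Gamma^h_c(z,\varphi)=\sup\ \E\Big[\varphi\Big(\sum_{i\le N}\xi_i\Big)-\sum_{i\le N}c^i\Big],
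\]
the supremum being over the $h$-bursts from $z$ with $\tau_1=t$. This is bounded and l.s.c.\ in $z$, and nondecreasing in $\varphi$. For constants $a$, $\Gamma^h_c(z,\varphi+a)=\Gamma^h_c(z,\varphi)+a$.

\begin{lemma}\label{burst}
Let $\tau\le\tau'\le T$ be stopping times with finitely many values. There is $\gamma\in\G$ such that
\[
\sup_{\theta\ge\tau}\E\big[\Gamma^h_c(Z_\theta,\varphi)\ind_{\theta<\tau'}\big]=\PP(\tau<\tau')\,\gamma(\varphi)\qquad\text{for all }\varphi\in C_b,
\]
the supremum being over stopping times.
\end{lemma}

\begin{proof}
Consider the functionals
\begin{equation}\label{offer}
\varphi\mapsto\varphi(\xi)-\kappa+\gamma'\big(\varphi(\xi+\cdot)-\varphi(\xi)\big),\qquad\xi\in U,\ \kappa\ge k,\ \gamma'\in\G .
\end{equation}
The maximum of one of them and an element of $\G$ is in $\G$, as one sees by placing an offer at the root. By iteration and compactness, the same holds for the supremum of any family of them.

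Let $\gamma_y(\varphi)$ be the supremum of $\E[\varphi(\sum\xi_i)\ind_{N\ge1}-\sum c^i]$ over the controls from $(t,y)$ that act only before $t+h$. If we restrict to at most $L$ impulses on a finite grid, backward induction and the preceding paragraph give an element of $\G$. Refining the grid and letting $L\to\infty$, we get $\gamma_y\in\G$. Hence $\Gamma_c^h(z,\cdot)$ is a supremum of functionals \eqref{offer}, with $\kappa=c(z,\xi)$ and $\gamma'=\gamma_{x+\xi}$.

Now restrict $\theta$ to a finite grid containing the values of $\tau$ and $\tau'$. By backward induction the Snell envelope, as a function of $\varphi$, is a $\G$-valued process which vanishes from $\tau'$ on. Its expectation at $\tau$ lies in $\PP(\tau<\tau')\G$. We conclude by refining the grid, using lower semicontinuity in $z$ and Fatou's lemma.
\end{proof}

\section{The relaxed Hamilton--Jacobi--Bellman equation}

\subsection{Supersolutions and clocks}

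\begin{lemma}\label{compact}
Let $w_j$ be uniformly bounded Borel functions with $w_j(T,\cdot)=g$ and $w_j\ge P_hw_j$ for all $h$. A subsequence converges a.e.\ to some $W\in\cS(f,g)$. Along it, $\Pi_\eta w_j\to\Pi_\eta W$ locally uniformly on $Q$ for every $\eta>0$.
\end{lemma}

\begin{proof}
Let $w$ be a weak$^*$ limit, with $w(T,\cdot)=g$. Up to a continuous term that depends only on $(f,g)$, $\Pi_\eta w_j(z)$ is the integral of $w_j$ against a kernel which depends continuously on $z$ in $L^1(Q)$. So $\Pi_\eta w_j\to\Pi_\eta w$ locally uniformly. The functions $\Pi_\eta w$ therefore lie in $\cS(f,g)$ and increase, as $\eta\downarrow0$, to some $W\in\cS(f,g)$. By \eqref{gauss} they also tend to $w$ in $L^1_{loc}$, so $W=w$ a.e. From $w_j\ge\Pi_\eta w_j$ we get $\liminf w_j\ge W$. Together with weak convergence this gives convergence in $L^1_{loc}$, and a.e.\ along a subsequence.
\end{proof}

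In this situation we call $t$ a \emph{good time} if $w_j(Z_t)\to W(Z_t)$ a.s. The time $T$ and almost all other times are good.

Every $K^W$ is a clock, with $\Theta=W-P_TW$. Call a c\`adl\`ag process $B$ of integrable variation, with $B_0=0$, \emph{local} if $B_s-B_t$ is a.s.\ a function of $(X_r)_{t\le r\le s}$ for all $t<s$. Clocks are local, because $A_s-A_t$ is a weak $L^1$ limit of the discrete compensators of $\Theta(Z)$ on $[t,s]$ \cite[Chapter VII]{DM}. The next lemma is in the spirit of \cite{Re}.

\begin{lemma}\label{clock}
Let $A$ be a clock and $B$ a local process.
\begin{itemize}
\item[(a)] For bounded Borel $F$ and $t<t'$,
\begin{gather*}
\E\int_{(t,t']}F(X_t,Z_s)\,dB_s=\E\int_{(t,t']}\bar F(Z_s)\,dB_s,\\
\text{where}\quad\bar F(s,y)=\int F(x,s,y)\frac{q(t,x)p(t,x;s,y)}{q(s,y)}\,dx .
\end{gather*}
\item[(b)] If $0\le dB\le C\,dA$, then $B$ is a clock and $dB=\rho(Z)\,dA$ for a Borel function $\rho$.
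\item[(c)] There is a Borel function $\delta\ge0$ with $\Delta A_s=\delta(Z_s)$ $A$-a.e.
\end{itemize}
\end{lemma}

\begin{proof}
(a) We may take $F$ continuous. For $t<s<s'$, the variables $X_t$ and $B_{s'}-B_s$ are conditionally independent given $X_s$. So the left Riemann sums of the two sides agree on $(t'',t']$ for every $t''>t$. Pass to the limit.

(b) Let $\rho$ be the density of the measure $F\mapsto\E\int F(Z)dB$ with respect to $F\mapsto\E\int F(Z)dA$. The process $B'=B-\int\rho(Z)dA$ is local, and (a) gives $\E[B'_{t'}-B'_t\mid X_t]=0$. By the Markov property $B'$ is a martingale. It is continuous and of finite variation, hence zero.

Next write $\E[B_T-B_r\mid\F_r]=y_r(X_r)$, with $y_r\ge0$ uniformly bounded. Put $\Theta'(T,\cdot)=0$ and $\Theta'(t,x)=\sup_{r>t}\E_{t,x}y_r(X_r)$, which is an increasing limit as $r\downarrow t$. Then $\Theta'\in\cS(0,0)$ and $K^{\Theta'}=B$.

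(c) Apply (b) to $B_t=\sum_{s\le t}(\Delta A_s)^2$.
\end{proof}

Given a grid $0=t_0<\dots<t_M=T$, we denote by $\us<s\le\os$ the two grid points adjacent to $s\in(0,T]$. We write $\hat w(t_m,x)=P_{t_{m+1}-t_m}w(t_m,x)$, which is continuous in $x$. The next lemma lets us discretize a clock even when it jumps at random times.

\begin{lemma}\label{grid}
Let $A$ be a clock. For each $h>0$ there are a grid of mesh at most $h$ and sets $E_h(R)\subset\Omega\times(0,T]$ with the following properties. The $A$-measure of the complement of $E_h(R)$ tends to $0$ when $h\to0$ and then $R\to\infty$. For every $W\in\cS(f,g)$, every $R$, every $(\omega,s)$ and every $\xi\in\R^n$,
\begin{equation}\label{horiz}
\ind_{E_h(R)}\,\big(\hat W(\us,X_{\us}+\xi)-W(s,X_s+\xi)\big)\longrightarrow0\qquad(h\to0).
\end{equation}
\end{lemma}

\begin{proof}
Use $0$, $T$ and the points of $(a+\mathbb Z)h$ between them. Let $d(s)$ be the distance from $s$ to the first point of $(a+\mathbb Z)h$ in $[s,\infty)$. The mean of $(h/d(s))^{1/2}$ over $a\in(0,1)$ is $2$. So we can choose $a$ with $\E\int(h/d(s))^{1/2}dA_s\le2\E A_T$. Set
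\[
E_h(R)=\{s=T\}\cup\{\os-s\ge h/R,\ |X_s-X_{\us}|\le R\sqrt h\}.
\]
By Lemma \ref{clock}(a) and \eqref{gauss}, the set where $|X_s-X_{\us}|>R\sqrt h$ and $q(Z_s)\ge1/R$ has $A$-measure at most $CRe^{-R^2/C}$. The first property follows.

For $s=T$, \eqref{horiz} follows from the continuity of $g$. Let $s<T$, $y=X_s+\xi$ and $F=|W(\os,\cdot)-W(s,y)|$. Since $W$ is l.s.c.\ and $W\ge P_hW$, we have $\E_{s,y}F(X_{\os})\to0$. Put $x=X_{\us}+\xi$. On $E_h(R)$, \eqref{gauss} gives for every $R'$
\[
\E_{\us,x}F(X_{\os})\le C(R,R')\,\E_{s,y}F(X_{\os})+Ce^{-R'^2/C}.
\]
Let $h\to0$ and then $R'\to\infty$.
\end{proof}

\subsection{Existence of the least supersolution}

A \emph{schedule} is a grid together with Borel maps $\gamma_m:\R^n\to\G$, $0\le m<M$. Its \emph{value} $v$ is defined backwards by $v(T,\cdot)=g$, by $v(t,x)=P_{t_{m+1}-t}v(t,x)$ for $t_m<t<t_{m+1}$, and by
\[
v(z)=\hat v(z)+\gamma_m(x,\hat v[z]),\qquad z=(t_m,x).
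\]
The right side is nondecreasing in $\hat v$. We have $|v|\le M_0$ and $v\ge P_hv$. When the $\gamma_m$ take finitely many values, all gains of trees, $v$ is the value of a control problem with prices at least $k$, so it satisfies \eqref{stab}. By approximation \eqref{stab} holds for all schedules.

\begin{proposition}\label{scheme}
Theorem \ref{main}(i) holds. Given an admissible pair and countably many data, there is a sequence of schedules whose values converge to $V_{A,H}$ in $L^1_{loc}$ for each of these data. In particular $V_{A,H}$ satisfies \eqref{stab} a.e.
\end{proposition}

\begin{proof}
The function equal to $\|g\|+\|f\|(T-t)$ for $t<T$ and to $g$ at $T$ is a supersolution. In Steps 1--3 we assume $H=\lambda\gamma$ with $\lambda$ bounded and $\lambda(Z)\Delta A\le1$. By Lemma \ref{clock}(b) we may then replace $A$ by $\int\lambda(Z)dA$. Thus $H=\gamma$, $\Delta A\le1$ and $A=K^\Theta$.

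\textbf{Step 1. The schedules.} For each of the given data take a countable $L^1_{loc}$-dense set of supersolutions. List all these functions as $W_1,W_2,\dots$. Fix $\nu\ge1$, $\eta>0$ and a grid from Lemma \ref{grid}. Define the random toll
\[
\chi_s=\sum_{i\le\nu}\Big(\hat W_i[Z_{\us}]-(\Pi_\eta W_i)^{Z_s}+W_i(Z_s)\Big)^+\in C_b .
\]
Put $\bar A=\Theta-\hat\Theta$, so that $\bar A(Z_{t_m})=\E[A_{t_{m+1}}-A_{t_m}\mid\F_{t_m}]$. For a.e.\ $x$, define an element of $\G$ by
\[
\gamma_m(x)=\frac1{1\vee\bar A(t_m,x)}\,\E\Big[\int_{(t_m,t_{m+1}]}\gamma(Z_s)^{\chi_s}\,dA_s\ \Big|\ X_{t_m}=x\Big].
\]
Set $\gamma_m(x)=0$ for the other $x$. By Lemma \ref{trees}(d), $\gamma(Z_s)^{\chi_s}(\hat W_i[Z_{\us}])\le\gamma(Z_s,W_i[Z_s])$ for $i\le\nu$. So \eqref{relaxed} gives
\[
\gamma_m(x,\hat W_i[t_m,x])\le(W_i-\hat W_i)(t_m,x)\qquad\text{for a.e.\ }x.
\]
By backward induction, the value of the schedule for the datum of $W_i$ is at most $W_i$ a.e.

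\textbf{Step 2. The tolls vanish.} By \eqref{horiz},
\[
\limsup_{h\to0}\ind_{E_h(R)}\chi_s(\xi)\le\sum_{i\le\nu}(W_i-\Pi_\eta W_i)(s,X_s+\xi)
\]
for all $\xi$, and the right side decreases to $0$ with $\eta$. Lemma \ref{trees}(d) and dominated convergence give, for each $\varphi$,
\[
\lim_{\eta\to0}\limsup_{h\to0}\E\int\big|\gamma(Z_s)^{\chi_s}(\varphi)-\gamma(Z_s,\varphi)\big|\,dA_s=0 .
\]
We can therefore choose $\eta_\nu$ and $h_\nu\to0$ so that $\gamma(Z_s)^{\chi_s}\to\gamma(Z_s)$ in $A$-measure as $\nu\to\infty$. By \eqref{horiz} we also have
\[
\bar A(Z_{\us})\to\Theta(Z)_{s-}-\Theta(Z_s)=\Delta A_s\le1\qquad\text{in $A$-measure.}
\]

\textbf{Step 3. Cluster points are supersolutions.} Fix one of the data and let $v_\nu$ be the values. By Lemma \ref{compact}, take a subsequence converging a.e.\ to some $V\in\cS(f,g)$. At the grid times, $0\le v_\nu-\hat v_\nu\le2M_0(\Theta-\hat\Theta)$. Summing over the later dates gives, for $\eta\ge h_\nu$,
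\[
\hat v_\nu\le\Pi_\eta v_\nu+2M_0(\hat\Theta-P_{2\eta}\Theta).
\]
The function $P_{2\eta}\Theta$ is l.s.c.\ and increases to $\Theta$ as $\eta\downarrow0$. Using \eqref{horiz} for $\Theta$, we obtain $(\hat v_\nu(Z_{\us})-V(Z_s))^+\to0$ in $A$-measure. On the other hand $v_\nu\ge\Pi_\eta v_\nu$, and $\Pi_\eta v_\nu\to\Pi_\eta V$ locally uniformly. Fix $\eta$ and put
\[
r_s^\nu=\frac{\gamma(Z_s)^{\chi_s}(\hat v_\nu[Z_{\us}])}{1\vee\bar A(Z_{\us})},\qquad
r_s=\gamma\big(Z_s,(\Pi_\eta V)^{Z_s}-V(Z_s)\big).
\]
These two facts, Step 2 and equicontinuity give $(r_s-r_s^\nu)^+\to0$ in $A$-measure. For good times $t<t'$ and $F\in\F_t$,
\[
\E\Big[\ind_F\Big(v_\nu(Z_t)-v_\nu(Z_{t'})-\int_t^{t'}f(Z_s)ds\Big)\Big]=\E\Big[\ind_F\int\ind_{t\le\us<t'}\,r^\nu_s\,dA_s\Big].
\]
The lower limit of the right side is at least $\E[\ind_F\int_{(t,t']}r\,dA]$. By right continuity $V(Z)+\int f(Z)ds+\int r\,dA$ is a supermartingale, so $dK^V\ge r\,dA$. Letting $\eta\downarrow0$ shows that $V$ is a supersolution. By Step 1 and density it is the least one. Hence the whole sequence converges to it.

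\textbf{Step 4. General $H$.} Let $V_l$ be the least supersolution for $\lambda_l\gamma_l$. These functions increase to some $V\in\cS(f,g)$, which lies below every supersolution for $H$. For $l'\ge l$,
\[
dK^{V_{l'}}\ge\lambda_l(Z)\,\gamma_l\big(Z,(\Pi_{1/l}V_l)^Z-V(Z)\big)\,dA .
\]
This is a supermartingale property, so it passes to $K^V$ as $l'\to\infty$. Since $\Pi_{1/l}V_l\uparrow V$, letting $l\to\infty$ gives \eqref{relaxed}. A diagonal argument provides the schedules.
\end{proof}

\subsection{Comparison}

\begin{proposition}\label{comparison}
Let $(A,H)$ be admissible. Let $V\in\cS(f,g)$ be the supremum of a sequence of functions $w\in\cS(f,g)$. Suppose that for each of them there is $\phi\in C_b(Q)$, $\phi\le V$, such that $dK^w=\rho(Z)dA$ with
\[
\rho(Z)\le H\big(Z,\phi^Z-w(Z)+\eps\big)\qquad A\text{-a.e., for all }\eps>0 .
\]
Then $V\le W$ for every supersolution $W$.
\end{proposition}

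\begin{proof}
Let $\psi(t)=\|V\|+\|f\|(T-t)$. Let $\alpha\in[0,1]$ be the least number such that $V\le(1-\alpha)W+\alpha(\psi+k)$, and put $W_\alpha=(1-\alpha)W+\alpha\psi$. We show that $V\le W_\alpha$. As all these functions are bounded, this contradicts the minimality of $\alpha$ unless $\alpha=0$.

Fix $w$ and $\phi$. We have $\phi^z-W_\alpha(z)\le(1-\alpha)W[z]+\alpha k$. Since $H(z,\cdot)$ is convex and $H(z,k)=0$,
\begin{equation}\label{conv}
H\big(Z,\phi^Z-W_\alpha(Z)\big)\,dA\le(1-\alpha)\,dK^W .
\end{equation}
The process $Y=(w-W_\alpha)(Z)$ satisfies $Y_T\le0$ and, with a continuous martingale $\Lambda$,
\[
dY=d\Lambda-dK^w+(1-\alpha)\,dK^W+\alpha(\|f\|-f(Z))\,ds .
\]
By \eqref{conv}, $dK^w\le(1-\alpha)dK^W$ on $\{Y_s>0\}$. At a jump of $A$ the functional $\Delta A_sH(Z_s,\cdot)$ is $1$-Lipschitz, so $\Delta K^w_s\le(1-\alpha)\Delta K_s^W+Y_s^-$. Hence $Y_{s-}\le Y_s^+$ for all $s$.

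Fix $t$ and let $\zeta=\inf\{s\ge t:Y_s\le0\}$. On $\{Y_t>0\}$ we get $0\ge Y_{\zeta-}\ge Y_t+\Lambda_\zeta-\Lambda_t$. Taking expectations, $Y_t\le0$ a.s. Thus $V\le W_\alpha$ a.e., and $V=\lim\Pi_\eta V\le W_\alpha$ everywhere.
\end{proof}

\section{Limits of the value functions}

Let $(c_j)$ be a sequence of costs. By Lemma \ref{compact} we may assume that $V_j:=V_{c_j}$ converges a.e.\ to some $V\in\cS(f,g)$, for each datum in $\mathcal D$. For rational $\eta>0$ put $\phi_\eta=\Pi_\eta V$, and for $h>0$ consider the optimal stopping problem
\[
w_j^{\eta,h}(z)=\sup_{t\le\theta\le T}\E_z\Big[\int_t^\theta f(Z_s)ds+\Gamma^h_{c_j}(Z_\theta,\phi_\eta^{Z_\theta})\ind_{\theta<T}+g(X_T)\ind_{\theta=T}\Big].
\]
These functions are uniformly bounded, lie in $\cS(f,g)$, and satisfy the dynamic programming principle of optimal stopping \cite{EK}.

After a diagonal extraction, $w_j^{\eta,h}\to w^{\eta,h}$ a.e.\ for all rational $\eta,h$ and all data in $\mathcal D$. As $h\downarrow0$, $w^{\eta,h}$ decreases a.e.\ to some $w^\eta\in\cS(f,g)$. Choosing $h_j\to0$ slowly and extracting again, we get
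\begin{equation}\label{diag}
w_j^{\eta,h_j}\to w^\eta\quad\text{a.e., for all rational $\eta$ and all data in }\mathcal D .
\end{equation}

\begin{lemma}\label{cluster}
$w^\eta\uparrow V$ on $Q$ as $\eta\downarrow0$.
\end{lemma}

\begin{proof}
Monotonicity is inherited from $\phi_\eta$. For an $h$-burst $u$ from $z$, put $\tau=\tau_1\wedge T$ and $\theta=(\tau_1+h)\wedge T$. With $X$ the uncontrolled diffusion from $z$, let
\begin{align*}
I_j(u)&=\E\Big[\int_t^\theta f(s,X^u_s)ds-\sum c_j^i+\Pi_\eta V_j(\theta,X^u_\theta)\Big],\\
I'_j(u)&=\E\Big[\int_t^\tau f(Z_s)ds-\sum c_j^i+\phi_\eta\Big(\tau,X_\tau+\sum\xi_i\Big)\Big].
\end{align*}
Dynamic programming at $\tau$ gives $w_j^{\eta,h}(z)=\sup_uI'_j(u)$. Bursts with $\E N\le C$ suffice, for a constant $C$ independent of $j,\eta,h$. For these bursts the states are tight, and $\E|X_\theta^u-X_\tau-\sum\xi_i|=O(\sqrt h)$. Moreover $\Pi_\eta V_j\to\phi_\eta$ locally uniformly. Hence $|I_j(u)-I'_j(u)|\le e_j^{\eta,h}(z)$, where $e_j^{\eta,h}\to0$ boundedly and locally uniformly as $j\to\infty$ and $h\to0$. Since $I_j(u)\le V_j(z)$ by \eqref{dpp}, we obtain $w^\eta\le V$.

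Conversely, let $u$ be any control with $J_{c_j}(z,u)\ge V_j(z)-1$. Let $u'$ be the burst obtained by erasing its impulses from time $\tau_1+h$ on. Apply the first inequality of \eqref{dpp} at $(\tau_1+h+r)\wedge T$ and average over $r\in[0,\eta]$. This gives
\begin{equation}\label{gap}
J_{c_j}(z,u)\le I_j(u')+C\,\PP\big(\tau_i-\tau_1\in[h,h+\eta]\text{ for some }i\le N\big).
\end{equation}
Let $\mathfrak m=q\,dt\,dx$ and fix an integer $L$. Choose successively rationals $\eta_1,h'_1,\dots,\eta_L,h'_L$ with $h'_{l+1}+\eta_{l+1}<h'_l$, and with $h'_l$ so small that
\[
\limsup_j\int\big(w_j^{\eta_l,h'_l}+e_j^{\eta_l,h'_l}\big)\,d\mathfrak m\le\int w^{\eta_l}\,d\mathfrak m+\frac1L .
\]
The intervals $[h'_l,h'_l+\eta_l]$ are disjoint, so the corresponding probabilities in \eqref{gap} add up to at most $\E N\le C$. Averaging over $l$ and taking the supremum over $u$,
\[
V_j\le\frac1L\sum_{l\le L}\big(w_j^{\eta_l,h'_l}+e_j^{\eta_l,h'_l}\big)+\frac CL .
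\]
Therefore $\int V\,d\mathfrak m\le\int\sup_\eta w^\eta\,d\mathfrak m+C/L$. So $\sup_\eta w^\eta=V$ a.e., and hence everywhere.
\end{proof}

Enumerate the triples $(f,g,\phi_\eta)$ above as $(f_i,g_i,\phi_i)$, $i\ge1$. Let $w_i$ be the corresponding limits in \eqref{diag}, and put
\[
K^i=K^{w_i},\qquad \varphi_i(z)=\phi_i^z-w_i(z),\qquad A=\sum_ia_iK^i .
\]
The $a_i>0$ are taken so small that $A$ is a clock. By Lemma \ref{clock}, $dK^i=\rho_i(Z)dA$, and $\Delta A=\delta(Z)$ $A$-a.e.

\begin{proposition}\label{ident}
There is $H$ such that $(A,H)$ is admissible and, $A$-a.e., for all $i$ and all $\eps>0$,
\begin{equation}\label{sandwich}
H(Z,\varphi_i(Z))\le\rho_i(Z)\le H(Z,\varphi_i(Z)+\eps).
\end{equation}
\end{proposition}

\begin{proof}
In Steps 1--3 we fix $\nu\ge1$, and $K,\rho,\varphi$ denote the vectors indexed by $i\le\nu$. Let $M=2+\max_{i\le\nu}(\|\phi_i\|+\|w_i\|+T\|f_i\|)$. Let $R$ be given by Lemma \ref{trees}(b) for $M+2$ and $1/\nu$.

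A \emph{bracket} is a pair $\varphi^\pm\in(C_b)^\nu$, bounded by $M$, such that $\varphi_i^\pm=\pm M$ outside some ball and $\varphi_i^+-\varphi_i^-\le1/\nu$ on $\{|\xi|\le R\}$. A vector $\psi\in(C_b)^\nu$ bounded by $M-1$ is \emph{inside} the bracket if $\varphi_i^-<\psi_i<\varphi_i^+$ on $\R^n$ for all $i$. This condition is open for locally uniform convergence. So countably many brackets suffice to contain all such vectors. Fix one of them and let
\[
D_1=\{r\in\R^\nu:\ \text{for some }\gamma\in\G,\ \gamma(\varphi_i^-)\le r_i\le\gamma(\varphi_i^+)\text{ for all }i\le\nu\}.
\]
This set is compact and convex. Let $D$ be the closure of $\bigcup_{\lambda\ge0}\lambda D_1$, a closed convex cone.

\textbf{Step 1. An estimate between stopping times.} Let $\tau\le\tau'\le T$ be stopping times, and set
\[
\psi^i_s=\phi_i^{Z_s}+\int_0^sf_i(Z_r)dr-\E\Big[w_i(Z_{\tau'})+\int_0^{\tau'}f_i(Z_r)dr\ \Big|\ \F_s\Big].
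\]
This process is continuous in $s$ for locally uniform convergence, and
\begin{equation}\label{psi}
\psi^i_s=\varphi_i(Z_s)+\E[K^i_{\tau'}\mid\F_s]-K^i_s\qquad\text{for }s\le\tau' .
\end{equation}
Let $E$ be the event that $\tau<\tau'$ and that $\psi_s$ is not inside the bracket for some $s\in[\tau,\tau']$. We claim that there is one $\gamma\in\G$ such that, for all $i\le\nu$,
\begin{equation}\label{basic}
\PP(\tau<\tau')\gamma(\varphi_i^-)-2M\PP(E)\le\E[K^i_{\tau'}-K^i_\tau]\le\PP(\tau<\tau')\gamma(\varphi_i^+)+2M\PP(E).
\end{equation}
Suppose first that $\tau,\tau'$ take finitely many values, all good times for \eqref{diag}. Write the dynamic programming principle for the $j$th stopping problem between $\tau$ and $\tau'$, and subtract the payoff of waiting until $\tau'$. Conditioning on $\F_\theta$ and letting $j\to\infty$, we get
\[
\E[K^i_{\tau'}-K^i_\tau]=\lim_j\ \sup_{\theta\ge\tau}\E\big[\Gamma^{h_j}_{c_j}(Z_\theta,\psi^i_\theta)\ind_{\theta<\tau'}\big].
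\]
Outside $E$ we can bound $\psi_\theta^i$ by $\varphi_i^\pm$. On $E$ this replacement changes the integrand by at most $2M$. So \eqref{basic} follows from Lemma \ref{burst} and the compactness of $\G$.

In general, round $\tau$ and $\tau'$ up to increasing finite sets of good times, containing $T$, with dense union. The expectations in \eqref{basic} and $\PP(\tau<\tau')$ converge. By Doob's inequality the processes $\psi$ converge uniformly in probability. Since being inside is an open condition, the upper limit of the probabilities of the events $E$ is at most $\PP(E)$. This proves \eqref{basic}.

\textbf{Step 2. The continuous part.} We show that $\rho(Z_s)\in D$ $A$-a.e.\ on the set where $\Delta A_s=0$ and $\varphi(Z_s)$ is inside the bracket.

Fix rationals $r\in(0,T)$ and $\eps\in(0,1)$. Let $\zeta$ be the first time $s\ge r$ at which $s=T$, or $\max_{i\le\nu}(K^i_s-K_r^i)\ge\eps$, or one of $\varphi(Z_s)$, $\varphi(Z_s)+\eps$ is not inside. The process $\varphi(Z)$ is continuous wherever $A$ is. So the countably many intervals $(r,\zeta)$ cover the set in question, up to an $A$-null set.

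Let $(\zeta_l)$ announce $\zeta$. If $r\le\tau\le\tau'\le r\vee\zeta_l$, then $\PP(E)=0$ by \eqref{psi}, and \eqref{basic} gives $\E[K_{\tau'}-K_\tau]\in D$. So for $y$ in the dual cone of $D$, the process $\langle y,K\rangle$ is a submartingale on $[r,r\vee\zeta_l]$. Being predictable and of finite variation, it is nondecreasing there. Hence $\langle y,\rho(Z)\rangle\ge0$ $A$-a.e.\ on $(r,\zeta)$. Countably many $y$ determine $D$, and the claim follows.

\textbf{Step 3. The jumps.} The jump times of $A$ at which $\varphi(Z_s)$ is inside the bracket are exhausted by countably many stopping times $\theta$ with values in $(0,T]\cup\{\infty\}$. Let $F\in\F_\theta$ with $F\subset\{\theta\le T\}$ and $\PP(F)>0$. Let $\theta_F$ equal $\theta$ on $F$ and $\infty$ elsewhere, and let $(\theta_l)$ announce it.

Apply \eqref{basic} with $\tau=\theta_l\wedge T$ and $\tau'=\theta_F\wedge T$. As $l\to\infty$, $\PP(\tau<\tau')\to\PP(F)$. Also $\PP(E)\to0$, because $\psi$ is continuous and $\psi_{\tau'}=\varphi(Z_{\tau'})$. So $\E[\Delta K_\theta\mid F]\in D_1$. As $F$ is arbitrary, $\delta(Z_\theta)\rho(Z_\theta)=\Delta K_\theta\in D_1$ a.s.\ on $\{\theta\le T\}$.

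\textbf{Step 4. Construction of $H$.} Consider the inequalities
\begin{equation}\label{interp}
\lambda\gamma\big(\varphi_i(z)-\tfrac2\nu\big)-\tfrac1\nu<\rho_i(z)<\lambda\gamma\big(\varphi_i(z)+\tfrac2\nu\big)+\tfrac1\nu,\qquad i\le\nu .
\end{equation}
Here $\gamma$ runs through a countable dense subset of $\G$. The number $\lambda\ge0$ is rational if $\delta(z)=0$, and equals $1/\delta(z)$ otherwise. Let $G$ be the Borel set of those $z$ for which \eqref{interp} has a solution for every $\nu$. By Steps 2 and 3 and the choice of $R$, $Z_s\in G$ $A$-a.e.

For $z\in G$ let $(\lambda^\nu,\gamma^\nu)$ be the first solution in a fixed enumeration. If $\delta(z)>0$ put $\gamma_l^\nu=\gamma^\nu$. If $\delta(z)=0$ let $\gamma_l^\nu$ be the functional $\mathcal R_l$ of Lemma \ref{trees}(c) for $(\lambda^\nu,\gamma^\nu)$. By the Kuratowski--Ryll-Nardzewski selection theorem, choose in a Borel way a cluster point $(\gamma_l(z))_l$ of $(\gamma_l^\nu)_l$, as $\nu\to\infty$, in the compact space $\G^{\mathbb N}$. Put $\gamma_l=0$ outside $G$, and $\lambda_l=\min(l,1/\delta)$. Then $\lambda_l\gamma_l$ is nondecreasing in $l$, and its limit $H$ makes $(A,H)$ admissible.

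Let $z\in G$. If $\delta(z)>0$, then \eqref{interp} gives $H(z,\varphi_i(z))=\rho_i(z)$. If $\delta(z)=0$, then $l\gamma_l^\nu\le\lambda^\nu\gamma^\nu$ gives $l\gamma_l(z,\varphi_i(z))\le\rho_i(z)$. For the other bound, let $r=\gamma_l^\nu(\varphi_i(z)+\eps)$ with $\nu$ large. Either $r\ge\eps/2$, or
\[
lr\ge\lambda^\nu\gamma^\nu(\varphi_i(z)+\eps/2)\ge\rho_i(z)-1/\nu .
\]
Thus $l\gamma_l(z,\varphi_i(z)+\eps)\ge\min(l\eps/2,\rho_i(z))$. Letting $l\to\infty$ proves \eqref{sandwich}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Fix a datum in $\mathcal D$. For rational $\eta'\le\eta$, \eqref{sandwich} and Lemma \ref{cluster} give
\[
dK^{w^{\eta'}}\ge H\big(Z,\phi_\eta^Z-V(Z)\big)\,dA .
\]
Letting $\eta'\downarrow0$ and then $\eta\downarrow0$, we see that $V$ is a supersolution. By the right side of \eqref{sandwich} and Proposition \ref{comparison}, $V=V_{A,H}$. Both $V_{c_j}$ and $V_{A,H}$ satisfy \eqref{stab}, so the convergence extends to all data.
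\end{proof}

\section{Approximation of the relaxed equation by impulse control problems}

We now assume [H4]. Call a schedule \emph{elementary} if $\gamma_0=0$ and each later date $t_m<T$ has the following form. There are a compact set $F_m$ and locally constant maps $y_m:F_m\to\R^n$, $\kappa_m:F_m\to[k,\infty)$ with
\[
y_m(x)-x\in U,\qquad y_m(F_m)\cap F_m=\emptyset .
\]
The tree at $x\in F_m$ is the single offer $(y_m(x)-x,\kappa_m(x))$, and $\gamma_m=0$ outside $F_m$.

\begin{lemma}\label{elem}
For every elementary schedule there are Lipschitz costs $c_j$ such that, for every datum, $V_{c_j}$ converges a.e.\ to the value $v$ of the schedule.
\end{lemma}

\begin{proof}
Let $O$ be the compact set of the triples $o=(t_m,x,y_m(x)-x)$, $x\in F_m$, and put $\kappa(o)=\kappa_m(x)$. For $j\ge k$ define on $Q\times U$
\[
c_j=\min\Big\{j,\ \min_{o\in O}\big(\kappa(o)+j|\cdot-o|\big)\Big\}.
\]
Since $c_j\le\kappa$ on $O$, we have $V_{c_j}\ge v$.

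Fix $z$ whose time is not a date, and a control that is optimal for $c_j$ up to $1/j$. Its expected total price is bounded. So outside an event of probability $O(j^{-1/2})$ each impulse costs at most $\sqrt j$. Such an impulse lies within $j^{-1/2}$ of some $o\in O$ and costs at least $\kappa(o)$. It lands near $y_m(F_m)$, which is at positive distance from $F_m$. Hence the probability of a second such impulse near the same date tends to $0$.

Erasing the control from its first exceptional impulse on therefore lowers its payoff by at most $o(1)$. What remains makes at most one move in each window $|t-t_m|\le j^{-1/2}$. Up to $o(1)$, this is the move offered by the schedule, at no lower price, with $F_m$ replaced by a neighbourhood that shrinks to $F_m$. The state at the start of the window has a bounded density by \eqref{gauss}, so this enlargement changes the payoff by $o(1)$. Backward induction over the dates gives $\limsup V_{c_j}(z)\le v(z)$.
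\end{proof}

\begin{lemma}\label{digits}
For every schedule there are elementary schedules whose values converge a.e.\ to its value, for every datum.
\end{lemma}

\begin{proof}
We replace each date $t$, with its map $\gamma(x)$, by a group of elementary dates $t<s_1<\dots<s_L<t+\eps$. We arrange the following for every $w\in C_b$. As $\eps\to0$, the value at $(t,x)$ of the group, with reward $w$ at time $s_L$, tends to
\begin{equation}\label{target}
w(x)+\gamma\big(x,w(x+\cdot)-w(x)\big)
\end{equation}
locally in measure. This suffices by backward induction and \eqref{stab}, because the diffusion between two original dates turns bounded convergence in measure into locally uniform convergence.

\textbf{Step 1. Reductions.} By density we may assume that $\gamma(x)$ is the gain of a fixed tree on each of finitely many disjoint open cubes, and $0$ elsewhere. By [H4] we may assume that all offered $\xi$ are interior to $U$. Inserting irrelevant tosses, we may assume that each tree has $L$ stages, each made of a toss followed by at most one offer. A \emph{history} consists of a cube and of the tosses and decisions up to some stage.

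\textbf{Step 2. The offers.} To each history ending with an acceptance attach a translate of $\eps\mathbb Z^n$, these lattices being pairwise disjoint. Choose $r<\eps$ so that their $2r$-neighbourhoods are disjoint. Let $\mathcal N$ be the union of these neighbourhoods and of the $2r$-neighbourhood of the faces of the cubes. We take $r$ so small that $\mathcal N\cap\{|x|\le1/\eps\}$ has measure at most $\eps$. Let
\[
e_l(x)=\lfloor x_1/\eps_l\rfloor\bmod2,\qquad 1\le l\le L,
\]
where $x_1$ is the first coordinate and the $\eps_l$ are chosen below. At the date $s_l$ we read a history from the position $x$ as follows.
\begin{itemize}
\item Suppose $x$ is within $r$ of the lattice of a history ending at a stage $l'<l$. We read that history, followed by the tosses $e_{l'+1}(x),\dots,e_l(x)$, with refusals in between.
\item Suppose $x$ is within $r$ of no lattice and lies in a cube. We read that cube, followed by the tosses $e_1(x),\dots,e_l(x)$, with refusals in between.
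\item In all other cases nothing is offered.
\end{itemize}
If the tree offers $(\xi,\kappa)$ after the history that was read, complete this history by an acceptance and take its lattice. We offer, at price $\kappa$, the move to the point $y(x)$ of this lattice nearest to $x+\xi$.

For small $\eps$ we have $y(x)-x\in U$. Nothing is offered at $y(x)$ at the date $s_l$, since its history ends at stage $l$. The offers are locally constant outside a closed null set. Keeping them only on a compact set that avoids this null set, we obtain an elementary date.

\textbf{Step 3. The scales.} Put $s_0=t$. Choose $s_1-s_0,\ \eps_1,\ s_2-s_1,\ \eps_2,\dots,\eps_L$ in this order, each sufficiently small given the previous ones. Then choose the compact sets sufficiently large. We can ensure the following for every initial point with $|x|\le1/\eps$ and every strategy.
\begin{itemize}
\item With probability at least $1-\eps$, the oscillation of the continuous part of the state on $[t,s_L]$ is less than $r$.
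\item As long as this holds, the conditional law of $e_l(X_{s_l-})$ given $\F_{s_{l-1}}$ is within $\eps$ of a fair coin. This is the Riemann--Lebesgue lemma, applied to the densities $p(s_{l-1},x';s_l,\cdot)$ with $x'$ bounded, which form a relatively compact subset of $L^1$.
\item With probability at least $1-\eps$, no digit $e_l$ changes between $s_l-$ and the next accepted offer (or $s_L$, if there is none). Indeed, with high probability $X_{s_l-}$ is much farther than $\sqrt{s_L-s_l}$ from the discontinuities of $e_l$.
\item With probability at least $1-\eps$, no offer is lost through the restriction to compact sets.
\end{itemize}
Let $x\notin\mathcal N$. Outside an event of probability $3\eps$, the history read at each date is then the true one, and the final position is within $CL\eps$ of $x+S_N$. Since the tosses are nearly fair given the whole past, backward induction over the $L$ stages gives the convergence to \eqref{target}.
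\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii)]
Combine Proposition \ref{scheme} with Lemmas \ref{digits} and \ref{elem}, by a diagonal argument over $\mathcal D$. The convergence extends to all data by \eqref{stab}.
\end{proof}

For regular pairs the limit is a viscosity solution in the usual sense.

\begin{corollary}\label{visc}
Assume {\rm[H1]--[H4]}. Let $\lambda\ge0$ and let $\gamma:Q\to\G$ be continuous. There are costs $c_j\ge k$ such that, for every datum, $V_{c_j}$ converges in $L^1_{loc}$ to the unique bounded continuous viscosity solution of
\begin{equation}\label{semi}
-\partial_tV-\cL V-f-\lambda\gamma(z,V[z])=0,\qquad V(T,\cdot)=g .
\end{equation}
\end{corollary}

\begin{proof}
By the linear theory, $V\in C_b(Q)$ is a viscosity solution of \eqref{semi} if and only if
\[
V(z)=\E_z\Big[g(X_T)+\int_t^T\big(f(Z_s)+\lambda\gamma(Z_s,V[Z_s])\big)ds\Big].
\]
This equation has exactly one solution, by Picard iteration. It lies in $\cS(f,g)$ and gives equality in \eqref{relaxed} for $A_t=t$, $H=\lambda\gamma$. By Proposition \ref{comparison} with $w=\phi=V$, it is $V_{A,H}$.
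\end{proof}

Finally, if the lower bound on the costs is not uniform, fully nonlinear terms appear.

\begin{corollary}
Assume {\rm[H1]}, {\rm[H2]}, {\rm[H4]} and that $0$ is interior to $U$. Let $(b^a,\sigma^a,\ell^a)$ be finitely many bounded Lipschitz maps from $Q$ to $\R^n\times\R^{n\times n}\times[0,\infty)$. Given countably many data, there are costs $c_j$, each satisfying {\rm[H3]} with some $k_j>0$, such that for each of these data $V_{c_j}$ converges in $L^1_{loc}$ to the bounded viscosity solution of
\[
-\partial_tV-\cL V-f-\max_a\Big(\langle b^a,\nabla V\rangle+\tfrac12\mathrm{tr}[\sigma^a\sigma^{a*}\nabla^2V]-\ell^a\Big)^+=0,\qquad V(T,\cdot)=g .
\]
\end{corollary}

\begin{proof}
Let $k_j=j^{-4}$, and for large $j$ let $\gamma_j(z)$ be the gain of the following tree. The player may select one $a$ by accepting a null move at price $k_j$. Up to $j^2$ successive moves
\[
j^{-3}b^a(z)+j^{-3/2}\sigma^a(z)\zeta_i
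\]
are then offered, each at price $j^{-3}\ell^a(z)+k_j$. The $\zeta_i$ are independent and uniform on $\{-1,1\}^n$. The first refusal of such a move ends the game.

The index of the last move offered is a stopping time of this random walk, and one step has size $O(j^{-3/2})$. By Taylor's formula and optional stopping, for $\phi$ smooth with bounded derivatives,
\[
j\gamma_j(z,\phi[z])=\max_a\Big(\langle b^a,\nabla\phi\rangle+\tfrac12\mathrm{tr}[\sigma^a\sigma^{a*}\nabla^2\phi]-\ell^a\Big)^+(z)+O(j^{-1/2})
\]
uniformly in $z$.

Let $V^j$ solve \eqref{semi} with $j\gamma_j$ in place of $\lambda\gamma$. It lies above the uncontrolled payoff. If $g_\eps$ is smooth with bounded derivatives and $g\le g_\eps\le g+\eps$, then $V^j\le g_\eps+C_\eps(T-t)$, because $V^j$ is the least supersolution. So both half-relaxed limits of $(V^j)$ equal $g$ at $T$. Since $\gamma_j$ is nondecreasing, the argument of Barles and Souganidis \cite{BS} shows that they are a subsolution and a supersolution of the limit equation. The comparison principle for Bellman equations \cite{CIL} gives locally uniform convergence of $V^j$. We conclude by Corollary \ref{visc} with $k=k_j$ and a diagonal argument.
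\end{proof}

\end{document}
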